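\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\OPT}{SW_{\mathrm{OPT}}}
\newcommand{\RP}{SW_{\mathrm{RP}}}
\newcommand{\rav}{r_{\mathrm{average}}}

\title{Asymptotically Tight Average-case Analysis of Random Priority\\ with Unit-range Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the assignment problem, $n$ indivisible items are allocated to $n$ self-interested agents without payments. For unit-range preferences, the \textit{Random Priority} mechanism loses a factor $\Theta(\sqrt n)$ of the optimal social welfare in the worst case. Gao and Zhang studied the model in which every agent has an arbitrary preset best and worst item, and the other values are drawn independently from a fixed distribution with mean $\mu$. They bounded the \textit{average-case approximation ratio} by $1/\mu+o(1)$. In this paper, we remove the dependence on the distribution. When ties among the random values are broken uniformly, the ratio is at most $2+8/n$ for all $n\ge3$, even if each agent has her own distribution and the distributions vary with $n$. When the random values are only exchangeable within each agent, and may be correlated, the ratio is at most $20/9+8/n$. Both constants, $2$ and $20/9$, are optimal. For each fixed common distribution with $\mu>0$, we also find the exact limit of the ratio under the worst presets. Finally, for arbitrary independent values with average mean $\mu\in(0,1)$, the optimal asymptotic bound is $\min\{1/\mu,\sqrt{2/\mu}\}$.
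\end{abstract}

\section{Introduction}
Mechanism design without money asks how much social welfare can be secured when agents cannot be paid to tell the truth. A basic example is the \textit{assignment problem}, in which each of $n$ agents must receive one of $n$ items. The standard truthful mechanism is \emph{Random Priority} (RP), also called \emph{Random Serial Dictatorship}: the agents are lined up uniformly at random, and each takes her best remaining item. For unit-range preferences its worst-case approximation ratio is $\Theta(\sqrt n)$, and no truthful mechanism has a ratio of smaller order \cite{FFZ}.

Average-case analysis gives a more favorable picture. Deng, Gao and Zhang \cite{DGZ17} bounded the expected ratio by $1+e$ for uniformly distributed values. Gao and Zhang \cite{GZ} let the positions of each agent's values $1$ and $0$ be preset arbitrarily, and drew the remaining values independently from a fixed distribution with mean $\mu$. Their main theorem bounds the expected ratio by $1/\mu+o(1)$. They gave a similar bound for non-identical distributions under a variance condition, and asked for tighter bounds and for results on correlated values.

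The bound $1/\mu$ is weak when agents care about few items, and it leaves open whether a single constant works for all distributions. We show that one does, and we identify the best constant for large markets. All our results are for the unit-range model with arbitrary presets and $n\ge3$. The first three assume that ties among random values are broken uniformly, which is no restriction for independent values without atoms.
\begin{itemize}
\item If agent $i$ draws her values independently from a distribution $\mathrm D_i$, independently of the other agents, the average-case ratio is at most $\min\{3,\,2+8/n\}$. The $\mathrm D_i$ are arbitrary distributions on $[0,1]$ and may depend on $n$ (Theorem~\ref{thm:iid}).
\item If all agents use one fixed distribution with mean $\mu>0$, the ratio under the worst presets converges to an explicit number $\rho(b)\le 2/(1+\mu)$, which depends only on the top $b$ of the support. As $b\to0$ we have $\rho(b)\to2$, so the constant $2$ is optimal (Theorem~\ref{thm:fixed}).
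\item If the random values are only exchangeable within each agent, the ratio is at most $\min\{3,\,20/9+8/n\}$, and $20/9$ is optimal. The magnitudes of the values may be correlated arbitrarily, within and across agents (Theorem~\ref{thm:exch}).
\item If the values are independent with arbitrary distributions, and their average mean tends to $\mu\in(0,1)$, the ratio is at most $\min\{1/\mu,\sqrt{2/\mu}\}+o(1)$. This is optimal for each $\mu$ and needs no variance condition (Theorem~\ref{thm:indep}).
\end{itemize}
For example, for the distribution $\mathrm U[0,0.01]$ the asymptotic guarantee drops from $200$ to less than $2$.

The main difficulty is that the welfare need not be concentrated when the distributions depend on $n$, so a central limit theorem does not control the expectation of a ratio. We instead prove a negative correlation inequality for the events that agents are badly served. It lets us compare the generating function of the welfare with that of a binomial variable.

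\subsection{Related Work}
The assignment problem goes back to Hylland and Zeckhauser \cite{HZ}; see \cite{AS,BM} for the classical properties of Random Priority. Bhalgat, Chakrabarty and Khanna \cite{BCK} analyzed its ordinal welfare, and our Lemma~\ref{lem:quad} is a weighted form of their argument. Adamczyk, Sankowski and Zhang \cite{ASZ} proved a ratio of $3$ for $0/1$ values with random tie-breaking. For values in $[0,1]$ they proved $\RP\ge\OPT^2/(en)$. Combined with the estimate in \cite{GZ}, this already gives an asymptotic bound of $\sqrt{e/\mu}$, which is still unbounded as $\mu\to0$. The journal article \cite{DGZ22} describes Random Priority as nearly optimal on average for independent values. The case $b=1$ of Theorem~\ref{thm:fixed}, where the limit is $1$, is elementary, and we do not claim it as new.

Caragiannis, Gkatzelis and Homrighausen \cite{CGH} recently studied agent-specific distributions under which every item is equally likely to be an agent's favorite. They designed a different ordinal mechanism whose \emph{ratio of expectations} is the optimal $e/(e-1)$. In that setting a factor $2$ for Random Priority is immediate, because the $t$-th agent finds her favorite available with probability $(n-t+1)/n$. In our setting the favorites are adversarial and the measure is the \emph{expectation of the ratio}.

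We use the negative association of random permutations \cite{JP}, and the classical computation of negative moments by integrating a generating function \cite{CS}, which also appears in \cite{CGH}. The symmetry argument in Theorem~\ref{thm:fixed} is familiar from the lost boarding pass problem \cite{HL,GS}.

\section{Preliminaries}
There are $n\ge3$ agents and $n$ items, and we write $N=n-2$. An instance is a matrix $\mathrm A=[a_{ij}]$, where $a_{ij}\in[0,1]$ is the value of agent $i$ for item $j$. As in \cite{GZ}, two entries of each row are \emph{preset}: agent $i$ has a \emph{favorite} $f(i)$ of value $1$ and a worst item $z(i)\ne f(i)$ of value $0$. The maps $f$ and $z$ are arbitrary. The other $N$ items of the agent, and her values for them, are called \emph{free}. The free values are random.

Agent $i$ ranks $f(i)$ first and $z(i)$ last. This is automatic when the free values lie in $(0,1)$, as they do in \cite{GZ}. She ranks her free items by value, breaking ties uniformly at random and independently of everything else.

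Let $W$ be the welfare of one run of Random Priority. Since the first agent gets her favorite, $W\ge1$. Let $\RP(\mathrm A)=\E[W\mid \mathrm A]$, and let $\OPT(\mathrm A)$ be the maximum welfare of a matching. The \emph{average-case approximation ratio} is
\begin{equation}\label{eq:jensen}
\rav=\E\left[\frac{\OPT(\mathrm A)}{\RP(\mathrm A)}\right]\le \E\left[\frac{\OPT(\mathrm A)}{W}\right],
\end{equation}
where the inequality is Jensen's. An agent in position $t$ receives her $t$-th choice or a better one, so
\begin{equation}\label{eq:avg}
\RP(\mathrm A)\ge\frac1n\sum_{i,j}a_{ij}.
\end{equation}
This is the estimate behind the bound $1/\mu$.

We call the values \emph{exchangeable} if the distribution of $\mathrm A$ does not change when the free entries of any one row are permuted. In that case, conditional on the sorted rows, the agents' rankings of their free items are independent and uniform. The sorted rows may have any joint distribution.

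\section{Exchangeable Random Values}\label{sec:exch}
In this section the values are exchangeable. We reduce the average-case ratio to a quotient of two explicit functions of the sorted rows. The reduction is also the basis of the next section. We need the following form of negative association \cite{JP}.

\begin{theorem}[Joag-Dev and Proschan]\label{thm:NA}
Let $(k_1,\dots,k_m)$ be a uniformly random permutation of $m$ real numbers. If $\Phi_1,\dots,\Phi_r$ are nonnegative, coordinatewise nonincreasing functions of pairwise disjoint sets of coordinates, then $\E\prod_l\Phi_l\le\prod_l\E\,\Phi_l$.
\end{theorem}

We condition on the sorted rows and on the first agent $i_0$. Let $G_0$ be the set of other agents with favorite $f(i_0)$. Partition the agents outside $G_0\cup\{i_0\}$ into \emph{groups} according to their favorites. The earliest member of a group is its \emph{leader}.

For $i\ne i_0$, let $k_i$ be the number of agents who come after $i$. These numbers form a uniformly random permutation of $0,\dots,N$. Put
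\[
h_i=\frac{k_i}{N}\,\mathbf 1\{i\text{ is a leader}\},\qquad \beta_j(k)=\binom{N-k}{j}\Big/\binom Nj .
\]
The function $\beta_j$ is nonincreasing, and $\E\,\beta_j(k_i)=1/(j+1)$.

Fix a threshold $\tau\in[0,1)$, and let $J_i=J_i(\tau)$ be the number of free values of agent $i$ that exceed $\tau$. The agent is \emph{active} if $J_i\ge1$, and \emph{idle} otherwise. We form \emph{blocks} of two kinds. Each active agent other than $i_0$ is a block by herself. The idle members of a group, if there are any, together form one block. A set of agents \emph{fails} if none of them receives a value above $\tau$. For an agent $i\ne i_0$ and a block $B$, define
\[
\delta_i=\E[h_i\,\beta_{J_i}(k_i)],\qquad p_B=\sum_{i\in B}\Big(\frac{J_i}{J_i+1}+\delta_i\Big).
\]

\begin{lemma}\label{lem:fail}
For every family $\mathcal B$ of blocks,
$\Pr\{\text{all blocks in $\mathcal B$ fail}\}\le\prod_{B\in\mathcal B}(1-p_B)$.
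\end{lemma}

\begin{proof}
Let $Q$ be the union of the blocks in $\mathcal B$. Firstly, we fix the order and show that
\begin{equation}\label{eq:order}
\Pr\{Q\text{ fails}\mid\text{order}\}\le\prod_{i\in Q}\beta_{J_i}(k_i)(1-h_i).
\end{equation}
Consider the moment just before the agent with $k_i=k$ chooses. There are $k+1$ available items. Let $\Lambda_k$ be the set of leaders $\ell\in Q$ with $1\le k_\ell\le k$ whose favorite is still available. Define
\[
M_k=\mathbf 1\{\text{all agents of $Q$ served so far failed}\}\prod_{i\in Q:\,k_i\le k}\beta_{J_i}(k_i)\prod_{\ell\in\Lambda_k}\Big(1-\frac{k_\ell}{k}\Big).
\]
Then $M_N$ is the right side of \eqref{eq:order}, and the final value $M_{-1}$ is the indicator that $Q$ fails. It suffices to show that $\E[M_{k-1}\mid\text{past}]\le M_k$. Let $i$ be the agent with $k_i=k$.

Suppose that $f(i)$ is available, so that she takes it. If $i\in Q$, then $M_{k-1}=0$. If $i\notin Q$, then $\Lambda_{k-1}=\Lambda_k$, because no later leader has the favorite $f(i)$. No factor increases in this case.

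Suppose that $f(i)$ is gone. Then $i\notin\Lambda_k$ and at least $k$ of her free items are available, so she fails with probability at most $\beta_{J_i}(k)$. Whether she fails depends on the set of ranks that these items occupy in her ranking. Which one she takes depends on their relative order. Her choice is therefore uniform and independent of her failure. If $\Lambda_k$ is empty, we are done. Otherwise $k\ge2$, and we put $r_\ell=k_\ell/(k-1)\le1$ for $\ell\in\Lambda_k$. She takes at most one of the items $f(\ell)$, each with probability at most $1/k$. So the last product in $M_{k-1}$ has expectation at most
\[
\prod_{\ell}(1-r_\ell)+\sum_\ell\frac{r_\ell}{k}\prod_{\ell'\ne\ell}(1-r_{\ell'})
\le\prod_\ell\Big(1-r_\ell+\frac{r_\ell}k\Big)=\prod_\ell\Big(1-\frac{k_\ell}k\Big).
\]
This proves \eqref{eq:order}.

Secondly, we average over the order and separate the groups. Write the right side of \eqref{eq:order} as $\prod_G\Phi_G$, where $G$ runs over the groups and $G_0$, and $\Phi_G$ collects the factors with $i\in Q\cap G$. Given the set of positions held by each $G$, the arrangements inside these sets are independent and uniform. We may therefore replace each $\Phi_G$ by its average over arrangements. For a fixed relative order inside $G$, the function $\Phi_G$ is nonincreasing in the sorted values of $(k_i)_{i\in G}$. Hence its average is a nonincreasing function of $(k_i)_{i\in G}$. Theorem~\ref{thm:NA} gives $\E\prod_G\Phi_G\le\prod_G\E\,\Phi_G$.

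Finally, we bound one factor $\E\,\Phi_G$. Below, indices range over $Q\cap G$. Write $Y_i=\beta_{J_i}(k_i)$ and $\theta=\E\prod_iY_i$. At most one $h_i$ is nonzero, so $\Phi_G=(1-\sum_ih_i)\prod_iY_i$.

Given that $i$ is the leader and $k_i=k$, the numbers $k_j$ of the other members are a uniform sample without replacement from $\{0,\dots,k-1\}$. Such a sample can be coupled to lie coordinatewise below a uniform sample without replacement from $\{0,\dots,N\}$. Therefore
\[
\E\Big[h_i\prod_jY_j\Big]\ge\delta_i\,\E\prod_{j\ne i}Y_j\ge(J_i+1)\,\delta_i\,\theta,
\]
where the second step uses Theorem~\ref{thm:NA}. Let $c_B=\sum_{i\in B}(J_i+1)\delta_i$. It lies in $[0,1]$, since $\delta_i\le\E Y_i$ and $\sum_i h_i\le1$. With $B$ ranging over the blocks of $\mathcal B$ inside $G$, another use of Theorem~\ref{thm:NA} gives
\[
\E\,\Phi_G\le\theta\Big(1-\sum_Bc_B\Big)\le\theta\prod_B(1-c_B)\le\prod_i\frac1{J_i+1}\prod_B(1-c_B)=\prod_B(1-p_B).\qedhere
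\]
\end{proof}

Let $U(\tau)$ be the number of blocks, and let $P(\tau)=\sum_Bp_B$. We approximate $P(\tau)$ from below by a simpler expression. Define
\[
v_g(j)=\int_0^1(1-t^g)\big(1-(1-t)^{\min\{j,3\}}\big)\,dt ,
\]
so that $v_g(0)=0$ and $v_g(j)\ge v_g(1)=\frac12-\frac1{g+2}$ for $j\ge1$. For a group $G$ of size $g$, let $U_G(\tau)$ be its number of blocks, and put
\[
V_G(\tau)=\frac g{g+1}+\sum_{i\in G}v_g(J_i),\qquad
V(\tau)=\frac12\,\big|\{i\in G_0:J_i\ge1\}\big|+\sum_{\text{groups }G}V_G(\tau).
\]
We write $U$, $P$ and $V$ for the integrals of $U(\tau)$, $P(\tau)$ and $V(\tau)$ over $[0,1)$. If $U=0$, then $P=V=0$, and we read $U/P$ and $U/V$ as $1$.

\begin{lemma}\label{lem:means}
We have $P\ge V-\frac{U}{3N}$, \ $P\ge\frac5{12}U$ \ and \ $V\ge\frac9{20}U$.
\end{lemma}

\begin{proof}
We prove the inequalities for each $\tau$. Let $i$ belong to a group $G$ of size $g$, and let $j=J_i$. Among the $N$ agents other than $i$ and $i_0$, choose a uniform $j$-subset $T$ and, independently, a uniform agent $i'$. Then $\delta_i$ is the probability that $i$ comes after all of $T$ and before all of $(G\setminus\{i\})\cup\{i'\}$. The latter set has at most $g$ members, so it is disjoint from $T$ with probability at least $1-gj/N$. When the sets are disjoint, the required order has probability at least
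\[
I=\int_0^1t^g(1-t)^j\,dt=\frac1{(g+j+1)\binom{g+j}{j}} .
\]
Thus $\delta_i\ge1/(g+1)$ for an idle agent. For an active agent, $\binom{g+j}j\ge gj$ gives $\delta_i\ge I-1/(3N)$, and so
\[
p_{\{i\}}\ge\frac j{j+1}+I-\frac1{3N}\ge\frac1{g+1}+v_g(j)-\frac1{3N}.
\]
Moreover $p_{\{i\}}\ge1/2$ for every active $i\neq i_0$, including those in $G_0$. Summing over the blocks proves the first inequality.

For $G_0$, and for a group without idle members, the contributions to $P(\tau)$ and $V(\tau)$ are both at least half the number of blocks. Now consider a group of size $g$ with $d-1<g$ active members, so that it has $d$ blocks. It contributes to $P(\tau)$ at least
\[
\frac{d-1}2+\frac{g-d+1}{g+1}\ge\frac{d-1}2+\frac1{d+1}\ge\frac5{12}\,d,
\]
where the last step is equivalent to $(d-2)(d-3)\ge0$. Since $g\ge d$, we also have
\[
V_G(\tau)\ge\frac d{d+1}+(d-1)\Big(\frac12-\frac1{d+2}\Big)=\frac d2\Big(1-\frac{d-1}{(d+1)(d+2)}\Big)\ge\frac9{20}\,d,
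\]
where the last step is equivalent to $(d-3)(d-4)\ge0$.
\end{proof}

The next lemma is the promised reduction. Its expectation is over the sorted rows and $i_0$.

\begin{lemma}\label{lem:reduce}
For exchangeable values,
\[
\rav\le\frac{12}5\Big(1+\frac1n\Big)\qquad\text{and}\qquad \rav\le\E\Big[\frac UV\Big]+\frac8n .
\]
\end{lemma}

\begin{proof}
We keep the conditioning for now. Let $W_\tau$ be the number of agents other than $i_0$ who receive a value above $\tau$, so that $W=1+\int_0^1W_\tau\,d\tau$. At least as many agents are counted in $W_\tau$ as there are blocks that do not fail. For $y\in(0,1]$, expanding the product and applying Lemma~\ref{lem:fail} to each term gives
\[
\E\,y^{W_\tau}\le\E\prod_B\big(y+(1-y)\mathbf 1\{B\text{ fails}\}\big)\le\prod_B\big(1-p_B(1-y)\big).
\]
Suppose $U>0$, and put $p=P/U$. The sorted rows cut $[0,1)$ into finitely many intervals on which $W_\tau$ and the blocks do not change. H\"older's inequality, followed by the concavity of the logarithm, yields
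\[
\ln\E\,y^{W-1}\le\int_0^1\ln\E\,y^{W_\tau}\,d\tau\le U\ln\big(1-p(1-y)\big).
\]
Consequently
\begin{equation}\label{eq:inverse}
\E\Big[\frac1W\Big]=\int_0^1\E\,y^{W-1}\,dy\le\frac{1}{p\,(1+U)}=\frac UP\cdot\frac1{1+U}.
\end{equation}
The final bound also holds when $U=0$, because $W\ge1$.

Next we bound the optimum. Let $m_i$ be the largest free value of agent $i$. In any matching, an idle agent obtains more than $\tau$ only from her favorite. This happens for at most one idle agent in each group, and for at most one idle agent in $G_0\cup\{i_0\}$. So at most $U(\tau)+1+\mathbf 1\{m_{i_0}>\tau\}$ agents obtain more than $\tau$. Integrating gives $\OPT\le1+U+m_{i_0}$.

We also have $1+U\ge\sum_im_i$. By \eqref{eq:inverse} and Lemma~\ref{lem:means}, the conditional expectation of $\OPT/W$ is at most
\[
\frac UP+\frac{12}5\cdot\frac{m_{i_0}}{\sum_im_i},
\]
where the last term is zero if all $m_i$ vanish. The agent $i_0$ is uniform and independent of the rows, so \eqref{eq:jensen} gives $\rav\le\E[U/P]+\frac{12}{5n}$. The first claim now follows from $U/P\le12/5$. For the second, Lemma~\ref{lem:means} gives
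\[
\frac UP-\frac UV\le\frac1{3N}\cdot\frac UP\cdot\frac UV\le\frac{16}{9N}\le\frac{16}{3n},
\]
and $\frac{16}3+\frac{12}5<8$.
\end{proof}

\begin{theorem}\label{thm:exch}
For exchangeable values, any presets and any $n\ge3$,
\[
\rav\le\min\Big\{3,\ \frac{20}9+\frac8n\Big\}.
\]
The supremum of $\rav$ over presets and exchangeable distributions tends to $20/9$ as $n\to\infty$.
\end{theorem}

\begin{proof}
The upper bounds follow from Lemmas~\ref{lem:means} and~\ref{lem:reduce}, except for the bound $3$ at $n=3$. That case follows from $\OPT\le3$ and $W\ge1$.

For the lower bound, fix $L$ and let $n\to\infty$. Form $L$ triples of agents, the $l$-th triple having favorite $l$. All other agents have favorite $L+1$, and everyone's worst item is $n$. In each triple, two agents each have value $1$ for one independently and uniformly chosen free item, which we call her \emph{second item}. All other free values are $0$. Let $\mathcal E$ be the event that the $2L$ second items are distinct and that none is a favorite. Then $\Pr\{\mathcal E\}\to1$, and $\OPT=3L+1$ on $\mathcal E$. In all cases $W\le3L+1$.

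Condition on the second items, and assume $\mathcal E$. Draw one uniformly random list of the items $1,\dots,n-1$. Whenever an agent must take a free item of value $0$, let her take the first available item on the list. The relative order of the available items remains uniform, so this generates the correct process. At most $3L+1$ choices have value $1$. Hence the $r$-th item on the list, unless it is taken for value $1$, is removed between turns $r$ and $r+3L+1$.

Consider the turns of the $3L$ agents in triples, and the list positions of their $3L$ favorites and second items. After division by $n$, these converge to independent uniform variables. In the limit, a triple therefore obtains its favorite with probability $3/4$. An agent followed by a fraction $t$ of the agents obtains her favorite with probability $t^3$, and her second item, if she has one, with probability $t(1-t^3)$. Thus
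\[
\E\,W\le1+L\Big(\frac34+2\int_0^1t(1-t^3)\,dt\Big)+o(1)=1+\frac{27}{20}L+o(1).
\]
By the Cauchy--Schwarz inequality, $\rav\ge(3L+1)\Pr\{\mathcal E\}^2/\E\,W$. Letting $n\to\infty$ and then $L\to\infty$ gives the lower bound $20/9$.
\end{proof}

The example does not rely on ties. We may move the sorted free values by at most $n^{-2}$ so that they are distinct and lie in $(0,1)$. This preserves the distribution of the rankings and changes every welfare by at most $1/n$.

\section{Independent and Identically Distributed Random Values}
In this section all free values are independent, and those of agent $i$ have a common distribution $\mathrm D_i$ on $[0,1]$. Such values are exchangeable. The setting of the main theorem of \cite{GZ} is $\mathrm D_1=\dots=\mathrm D_n$.

The example for $20/9$ needs agents who have exactly one valuable free item. Under independence, an agent who often has one such item also often has none or several. The next lemma shows that these outcomes make up for the loss.

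\begin{lemma}\label{lem:two}
If $n\ge15$, then $\E[U/V]\le2$.
\end{lemma}

\begin{proof}
Fix $i_0$. If there are no groups, then $U=2V$ and the claim holds. Otherwise $V>0$ and
\[
U-2V=\int_0^1\sum_{\text{groups }G}\big(U_G(\tau)-2V_G(\tau)\big)\,d\tau .
\]
So it suffices to prove $\E[(U_G(\tau)-2V_G(\tau))/V]\le0$ for a fixed threshold $\tau$ and a fixed group $G$ of size $g$. Put
\[
s=\frac1{g+1},\qquad\gamma=\frac g{g+2},\qquad x_0=-\frac s2,\qquad x_j=1-2v_g(j)-s\quad(j\ge1).
\]

Firstly, we split the numerator among the agents:
\begin{equation}\label{eq:split}
U_G(\tau)-2V_G(\tau)\le\sum_{i\in G}x_{J_i}\,\mathbf 1\{\text{some member of $G$ other than $i$ is idle}\}.
\end{equation}
To check this, let $Z$ be the number of idle members. If $Z=0$, the left side is nonpositive, as noted in Lemma~\ref{lem:means}, and the right side is zero. If $Z\ge1$, the left side equals $\sum_{i\text{ active}}x_{J_i}-(Z-1)s$. This gives equality for $Z=1$, and for $Z\ge2$ we use $Z-1\ge Z/2$.

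The indicator in \eqref{eq:split} does not depend on row $i$. We therefore condition on all other rows, and it remains to prove $\E[x_{J_i}/V]\le0$. Direct integration gives
\[
x_1=s\gamma,\qquad x_2=x_1-\frac13+\frac2{(g+2)(g+3)},\qquad x_3=x_2-\frac16+\frac4{(g+2)(g+3)(g+4)},
\]
and $x_j=x_3$ for $j>3$. We may assume $g\ge2$, since for $g=1$ the right side of \eqref{eq:split} vanishes. For $g=2$ we have $x_2=-\frac1{15}$ and $x_3=-\frac15$. For $g\ge3$ we have $x_1\le\frac3{20}$, and hence $x_2\le-\frac7{60}$ and $x_3\le-\frac14$. So $x_1$ is the only positive coefficient.

The variable $J_i$ is binomial with parameters $N$ and $q=\mathrm D_i((\tau,1])$. If $q\in\{0,1\}$, then $J_i\ne1$ and we are done. Assume $0<q<1$.

Secondly, we compare the weights $\omega_j=\E[1/V\mid J_i=j]$. Write $V=a+w$, where $w=\int_0^1v_g(J_i(\sigma))\,d\sigma$ and the number $a\ge g/(g+1)$ is determined by the other rows. The two factors in the integral defining $v_g(3)$ are monotone in opposite directions. Chebyshev's integral inequality thus gives
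\[
0\le w\le v_g(3)\le\frac g{g+1}\cdot\frac34\le\frac34\,a .
\]
Hence $\omega_j\ge\frac47\omega_1$ for every $j$. Moreover, a row conditioned on $J_i=1$ is obtained, up to the order of its entries, from a row conditioned on $J_i=0$ by replacing one entry with a larger one. As $w$ is symmetric and nondecreasing in the entries, $\omega_0\ge\omega_1$.

Finally, put $\pi_j=\Pr\{J_i=j\}$ and $c=Nq/(1-q)$. Since $N\ge13$,
\[
\pi_1=c\,\pi_0,\qquad\pi_2\ge\frac{12}{13}\cdot\frac{c^2}2\,\pi_0,\qquad\pi_3\ge\frac{10}{13}\cdot\frac{c^3}6\,\pi_0 .
\]
Dropping the terms with $j>3$, we obtain $\E[x_{J_i}/V]\le\pi_0\,\omega_1\big(\Delta-\frac47\Gamma\big)$, where
\[
\Delta=s\Big(\gamma c-\frac12\Big),\qquad\Gamma=\frac{12}{13}\cdot\frac{|x_2|c^2}2+\frac{10}{13}\cdot\frac{|x_3|c^3}6 .
\]
We may assume $\Delta>0$. For $y\ge0$ we have $y-\frac12\le\frac12y^2$ and $y-\frac12\le\frac{16}{27}y^3$, by taking tangents at $y=1$ and $y=\frac34$. Therefore $\Delta\le\frac12s\gamma^2c^2$ and $\Delta\le\frac{16}{27}s\gamma^3c^3$.

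For $g=2$ this says $c^2\ge24\Delta$ and $c^3\ge\frac{81}2\Delta$, so
\[
\Gamma\ge\Big(\frac{12}{13}\cdot\frac45+\frac{10}{13}\cdot\frac{27}{20}\Big)\Delta=\frac{231}{130}\Delta>\frac74\Delta .
\]
For $g\ge3$ we use $1/(s\gamma^2)\ge g+5+8/g\ge10$ and $1/(s\gamma^3)\ge g+7+18/g\ge15$. These give $c^2\ge20\Delta$ and $c^3\ge25\Delta$, so
\[
\Gamma\ge\Big(\frac{12}{13}\cdot\frac76+\frac{10}{13}\cdot\frac{25}{24}\Big)\Delta=\frac{293}{156}\Delta>\frac74\Delta .
\]
In both cases $\E[x_{J_i}/V]\le0$.
\end{proof}

Our main theorem now follows.

\begin{theorem}\label{thm:iid}
Let $n\ge3$, let the presets be arbitrary, and let $\mathrm D_1,\dots,\mathrm D_n$ be any distributions on $[0,1]$. If the free values are independent and those of agent $i$ have distribution $\mathrm D_i$, then
\[
\rav\le\min\Big\{3,\ 2+\frac8n\Big\}.
\]
\end{theorem}

\begin{proof}
The bound $3$ is part of Theorem~\ref{thm:exch}. For $n\ge15$, combine Lemmas~\ref{lem:reduce} and~\ref{lem:two}. For $n\le14$, Lemma~\ref{lem:reduce} gives $\rav\le\frac{12}5(1+\frac1n)\le2+\frac8n$.
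\end{proof}

We next determine the exact limit when all agents share a distribution that does not depend on $n$. This will also show that the constant $2$ cannot be lowered. For $\kappa\in[0,1]$ and $b\in(0,1]$, define
\[
\varphi(\kappa)=1+\frac{1-\kappa}\kappa\ln(1-\kappa)=\sum_{j\ge1}\frac{\kappa^j}{j(j+1)},\qquad
\rho(b)=\max_{0\le\kappa\le1}\frac{b+(1-b)\kappa}{b+(1-b)\varphi(\kappa)},
\]
with $\varphi(0)=0$ and $\varphi(1)=1$.

\begin{theorem}\label{thm:fixed}
Let the free values be i.i.d.\ from a fixed distribution $\mathrm D$ on $[0,1]$ with mean $\mu>0$, and let $b$ be the largest point of its support. Then
\[
\lim_{n\to\infty}\ \max_{f,z}\ \rav=\rho(b)\le\frac2{1+b}\le\frac2{1+\mu}.
\]
Moreover, $\rho(1)=1$, and $\rho(b)\to2$ as $b\to0$.
\end{theorem}

Note that $2/(1+\mu)<1/\mu$ whenever $\mu<1$.

\begin{proof}
Partition all $n$ agents into $K$ \emph{classes} according to their favorites. Let $H$ be the number of agents who receive their favorite. If the agent in position $t$ does not, she receives the largest of at least $n-t$ fresh samples from $\mathrm D$. The expected maximum of $r$ samples tends to $b$ as $r\to\infty$. Hence, uniformly in the presets,
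\begin{equation}\label{eq:approx}
\E\big|W-bn-(1-b)H\big|=o(n),\qquad\E\big|\OPT-bn-(1-b)K\big|=o(n).
\end{equation}
For the second estimate, note that $\OPT\le bn+(1-b)K$ almost surely. For the matching lower bound, give each favorite to one member of its class, and let the other agents choose among the remaining items in a fixed order.

Firstly, we remove the effect of the preset zeros. Move $z(i)$ to a uniformly random place in the ranking of agent $i$, other than the first. Run the mechanism on these rankings with the same order. Let $H'$ count the agents who receive their favorite in this auxiliary run. Let $R_t$ and $R'_t$ be the available sets before turn $t$ in the two runs, and put $\lambda=1+\ln n$.

Suppose one ranking is used to choose from two sets $R,R'$ of equal size. If the two choices differ, the better one lies in only one of the sets. So $|R\setminus R'|$ does not increase. Modifying the ranking changes the choice from $R'_t$ only if the agent then takes $z(i)$, and this has probability at most $1/(n-t+1)$. Therefore $\E|R_t\triangle R'_t|\le2\lambda$ for every $t$.

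The agent in position $t$ contributes differently to $H$ and $H'$ only if her favorite lies in $R_t\triangle R'_t$. She is then the first of her class, so the classes larger than $\sqrt n$ account for at most $\sqrt n$ such agents. For the other classes, we use that the agent in position $t$ is uniform among the $n-t+1$ remaining agents, given the past. Thus
\begin{equation}\label{eq:couple}
\E|H-H'|\le\sqrt n+\sum_{t=1}^n\frac{2\lambda\sqrt n}{n-t+1}=o(n).
\end{equation}

Secondly, we analyze $H'$. Fix the order, and let $t_1<\dots<t_K$ be the turns at which a new class appears. Just before turn $t_j$, the $j-1$ favorites of earlier agents are gone, and the auxiliary run so far is symmetric in the other $n+1-j$ items. Conditional on which earlier agents received their favorites, the agent at turn $t_j$ therefore receives hers with probability $(n+1-t_j)/(n+1-j)$. So, given the order, $H'$ is a sum of independent indicators and has variance at most $n$. The order is independent of $\mathrm A$, so \eqref{eq:approx} and \eqref{eq:couple} imply
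\begin{equation}\label{eq:conc}
\E\big|\RP(\mathrm A)-\E\,W\big|\le\E\big|W-\E[W\mid\text{order}]\big|=o(n).
\end{equation}

Choose one representative from each class. The $j$-th representative to appear has expected position $j(n+1)/(K+1)$, and $t_j$ is no later. Along any sequence of presets with $K/n\to\kappa>0$, we get
\begin{equation}\label{eq:hits}
\frac{\E\,H'}n\ge\frac{n+1}{n(K+1)}\sum_{j=1}^K\frac{K+1-j}{n+1-j}\longrightarrow\frac1\kappa\int_0^\kappa\frac{\kappa-x}{1-x}\,dx=\varphi(\kappa).
\end{equation}
If all classes but one are singletons, then $t_j$ is also no earlier than the $(j-1)$-st representative. The two sides of the inequality in \eqref{eq:hits} then differ by $O(\lambda/K)=o(1)$. If $\kappa=0$, then $\E\,H'/n\to0=\varphi(0)$ trivially.

Finally, we pass to the ratio. By \eqref{eq:avg} and Hoeffding's inequality, $\OPT/\RP\le2/\mu$ outside an event of probability $e^{-\Omega(n^2)}$, and the ratio never exceeds $n$. It is therefore uniformly integrable. Whenever $K/n\to\kappa$, the estimates \eqref{eq:approx}--\eqref{eq:hits} give
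\[
\limsup\rav\le\frac{b+(1-b)\kappa}{b+(1-b)\varphi(\kappa)},
\]
and $\rav$ converges to the right side if all classes but one are singletons. Every sequence of presets has a subsequence along which $K/n$ converges. Hence the limit in the theorem is $\rho(b)$.

Since $\varphi(\kappa)\ge\kappa/2$, the quotient defining $\rho(b)$ is at most $\frac{b+(1-b)\kappa}{b+(1-b)\kappa/2}\le\frac2{1+b}$. Also $b\ge\mu$. Taking $\kappa=\sqrt b$ shows that $\rho(b)\to2$ as $b\to0$.
\end{proof}

\section{Arbitrary Independent Random Values}
We now let every free entry have its own distribution. The items are no longer symmetric, and no absolute constant is possible, since every deterministic instance is of this form. We determine the best bound in terms of the average mean
\[
\bar\mu=\frac1{n^2}\sum_{i,j}\E\,a_{ij}.
\]
Gao and Zhang \cite{GZ} obtained $1/\bar\mu+o(1)$ when $\bar\mu=\Omega(1)$ and the variances sum to $\omega(n)$. In this section ties may be broken in any way, provided the strict rankings are fixed before the order is drawn.

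The following lemma adapts the insertion argument of \cite{BCK}.

\begin{lemma}\label{lem:quad}
For every instance, $\RP\ge(\OPT-1)^2/(2n)$.
\end{lemma}

\begin{proof}
Fix the rankings, an optimal matching $M$ and a position $t$. Let $q_i$ be the probability that $M(i)$ is gone when $i$ chooses, given that $i$ is in position $t$.

The predecessors of $i$ can be generated as follows. Draw a uniform sequence of $t$ distinct agents. Delete $i$ if she appears, and delete the last agent otherwise. After an agent is deleted from a sequence, the set of items taken is a subset of the original one. Indeed, by induction, the item that a later agent takes in the shorter sequence is either taken by her in the longer one or is already gone there. So $q_i$ is at most the probability that the original $t$ agents take $M(i)$, and hence $\sum_iq_i\le t$.

The expected value obtained in position $t$ is thus at least $\frac1n\sum_ia_{iM(i)}(1-q_i)\ge(\OPT-t)/n$. It is also nonnegative. Summing over $t$ gives
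\[
\RP\ge\frac1n\int_1^{\OPT}(\OPT-t)\,dt=\frac{(\OPT-1)^2}{2n}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:indep}
Let the free values be independent, and put $\nu=(1-1/n)\bar\mu$. For any presets and any $n\ge3$,
\[
\rav\le\min\Big\{\frac1\nu,\ \sqrt{\frac2\nu}+\frac1{n\nu}\Big\}.
\]
For each $\mu\in(0,1)$ there are presets and independent values with $\bar\mu\to\mu$ and $\rav\to\min\{1/\mu,\sqrt{2/\mu}\}$.
\end{theorem}

\begin{proof}
Let $X=\sum_{i,j}a_{ij}$, so that $X\ge n$. By independence,
\[
\E[a_{ij}]\,\E\Big[\frac1X\Big]\le\E[a_{ij}]\,\E\Big[\frac1{X-a_{ij}}\Big]=\E\Big[\frac{a_{ij}}{X-a_{ij}}\Big]\le\E\Big[\frac{a_{ij}}{X-1}\Big].
\]
Summing over all entries gives $\E[X]\,\E[1/X]\le n/(n-1)$. By \eqref{eq:avg}, it follows that $\E[n/\RP]\le1/\nu$. This proves the first bound, since $\OPT\le n$. Lemma~\ref{lem:quad} gives
\[
\frac{\OPT}{\RP}\le\sqrt{\frac{2n}{\RP}}+\frac1{\RP},
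\]
and Jensen's inequality proves the second bound.

For tightness we use point masses. Let agent $i$ have value $1$ for the first $\ell_i$ items and $0$ for the others, where $1\le\ell_i\le n-1$. Perturb the free values by at most $n^{-2}$ so that every row is strictly decreasing. All agents then have the same ranking, so each receives a uniformly random item and $\RP=n\bar\mu$.

If $\mu\le1/2$, take $\ell_i=\min\{i,n-1\}$ for $i\le n\sqrt{2\mu}$, and $\ell_i=1$ otherwise. If $\mu>1/2$, take $\ell_i=\min\{n-1,\max\{i,\lfloor n\sqrt{2\mu-1}\rfloor\}\}$. In both cases $\bar\mu\to\mu$, and giving item $i$ to agent $i$ yields welfare $n\min\{1,\sqrt{2\mu}\}-O(1)$. Together with the upper bound, this gives the stated limit.
\end{proof}

\section{Conclusion}
For unit-range preferences with i.i.d.\ free values and uniform tie-breaking, we replaced the average-case bound $1/\mu$ for Random Priority by $2+8/n$, and showed that the constant $2$ is optimal. The bound persists when agents have different distributions. If independence is weakened to exchangeability, the optimal constant rises only to $20/9$. If instead the symmetry between free items is dropped, a dependence on the mean becomes unavoidable, and we determined it exactly in the limit.

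Some questions remain. We do not know whether the term $8/n$ in Theorem~\ref{thm:iid} can be removed. It would also be interesting to find the best constant when each agent has several preset items, and to learn whether another truthful mechanism has an average-case ratio bounded away from $2$, and below it, for all distributions and presets.

\end{document}
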